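\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Characterizing Approval-IRV with Four Families of Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approval-IRV extends Instant Runoff Voting to ballots with ties: in each round,
a voter gives one point to each of her favorite remaining candidates, and a
candidate with the fewest points is eliminated. Delemazure and Peters (2024)
proved that, given at least four candidates, it is the only elimination scoring
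rule that is independent of clones and respects cohesive majorities. Here the
electorate may have any size, and ties for elimination are broken in all
possible ways. Their proof uses about thirty families of profiles and three
inductions.

We give a short, self-contained proof of the same theorem. The uniqueness part
uses four families of profiles and no induction. Under the majority axiom, one
inequality between two entries of the scoring system forces approval scores for
all ballots on a given number of candidates. Independence of clones is used only
once, to show that this inequality holds for every number of candidates from
three upwards or for none.
\end{abstract}

\section{Introduction}

Instant Runoff Voting (IRV) finds a winner by repeatedly deleting a candidate
with the fewest first places. If ballots may contain ties, one has to decide what
a shared first place is worth. \emph{Approval-IRV} awards a full point to each
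candidate sharing it, whereas \emph{Split-IRV} divides one point among them. Both
are \emph{elimination scoring rules}. In such a rule, the points handed out by a
ballot may depend on its \emph{order type}, the list of the sizes of its
indifference classes.

\citet[Theorem~3.6]{DP} single out Approval-IRV within this class by two axioms.
\emph{Independence of clones} says that replacing a candidate by several similar
ones does not affect the fate of the others. \emph{Respect for cohesive
majorities} says that when a majority has a favorite in common, every winner is a
favorite of someone in that majority. The difficulty lies in the size of the
class. There are $2^{m-1}$ order types on $m$ candidates, each with its own score
vector, and these vectors must be recovered from axioms that mention only the
final winners.

\medskip\noindent
\textbf{Prior work in the literature.}\:
Elimination scoring rules for linear orders go back to \citet{Smith}, and
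independence of clones to \citet{Tideman}. Approval-IRV is described by
\citet[Section~18.2]{Janson}. For linear orders, and for rules that output a
ranking, \citet{FBC} characterize IRV by independence of clones among elimination
scoring rules, and \citet{Lederer} characterizes it without assuming a scoring
structure. \citet{Goto} uses a clone axiom to characterize plurality on linear
orders. These three characterizations do not cover ballots with ties.

The only earlier proof of the theorem that we know is that of
\citet[Appendix~A.2]{DP}. It handles linear orders by induction, determines the
score vectors of nine further order types individually, and finishes with one
induction for dichotomous orders and another for the remaining ones. Altogether
it uses about thirty families of profiles. We take from it the basic way of
violating the majority axiom: have the majority's common favorite eliminated
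first, and let an outsider win afterwards. Several of our ballots also come from
that proof; Remark~\ref{rem:credit} gives the details.

\medskip\noindent
\textbf{Our results.}\:
We give a simpler proof of the full characterization. The model is the original
one, with arbitrarily many voters and parallel-universe tie-breaking.

\begin{maintheorem}[Delemazure and Peters]
Suppose that at least four candidates are available. An elimination scoring rule
is independent of clones and respects cohesive majorities if and only if it is
Approval-IRV.
\end{maintheorem}

The proof revolves around two numbers for each number $m\ge3$ of candidates. Let
$u_m$ be the score that a ballot gives to each of its favorites when it ranks one
candidate last and ties all others. Let $t_m$ be the score that a ballot gives to
its favorite when it names a first and a second choice and ties all others. The
main new step, Lemma~\ref{lem:all-types}, shows that under the majority axiom the
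inequality $u_m\ge t_m$ settles all order types on $m$ candidates at once. It
needs no information about the scores used in later rounds, which is why it can
replace both the individual cases and the inductions. Three more families of
profiles then establish the inequality; see Table~\ref{tbl:plan}. We also include
short proofs that Approval-IRV satisfies the axioms, so no earlier result is
assumed.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Conclusion & Axioms used\\
\midrule
Lemma~\ref{lem:all-types} & $u_m\ge t_m$ forces approval scores on $m$ candidates & majority\\
Lemma~\ref{lem:second} & order type $(1,1,m-2)$ gives its second choice no points & majority\\
Lemma~\ref{lem:transfer} & $u_m\ge t_m$ if and only if $u_3\ge t_3$ & both\\
Lemma~\ref{lem:four} & $u_3\ge t_3$ or $u_4\ge t_4$ & majority\\
\bottomrule
\end{tabular}
\caption{The uniqueness proof. Each row takes one family of profiles.}
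\label{tbl:plan}
\end{table}

\section{Preliminaries}

Fix a set $C$ of available candidates. An election may involve any finite
non-empty set $A\subseteq C$ and any positive number of voters.

\paragraph{Weak orders.}
A \emph{ballot} is a weak order on $A$, written as an ordered partition
$A_1\succ\dots\succ A_p$ into non-empty indifference classes. We omit the braces
around singletons. The \emph{order type} of the ballot is
$\tau=(|A_1|,\dots,|A_p|)$, and $|\tau|=p$ is its length. The candidates in $A_1$
are ranked \emph{top}. The ballot is \emph{blank} if $p=1$. A \emph{profile} $P$
on $A$ lists one ballot per voter, and $P-c$ denotes the profile obtained by
deleting candidate $c$ from every ballot.

\paragraph{Scoring systems.}
A \emph{scoring system} $s$ assigns to each order type $\tau$ a vector $s(\tau)$
of $|\tau|$ non-negative reals whose last entry is $0$. A ballot of type $\tau$
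gives $s(\tau)_j$ points to each member of its $j$th class. The \emph{score}
$S(c)$ of a candidate in a profile is the total number of points it receives, and
$L(P)$ is the set of candidates with the lowest score in $P$. \citet{DP} also
require each $s(\tau)$ to be non-increasing. We will not need this assumption.

\paragraph{Voting rules.}
A \emph{voting rule} $f$ selects a non-empty set $f(P)\subseteq A$ of winners for
every profile $P$ on every $A$. The \emph{elimination scoring rule} of $s$ is
defined by $f(P)=A$ if $|A|=1$, and otherwise by
\begin{equation}\label{eq:rule}
f(P)=\bigcup_{\ell\in L(P)} f(P-\ell).
\end{equation}
Thus a candidate wins if it survives under some way of breaking ties, a
convention called parallel-universe tie-breaking \citep{CRX}.

\emph{Approval-IRV} is the rule with $s(\tau)=(1,0,\dots,0)$ whenever
$|\tau|\ge2$. Letting a blank ballot give a point to everyone would not change
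$L(P)$. So when discussing Approval-IRV, we may take the score of a candidate to
be the number of voters who rank it top.

\section{Independence of clones and respecting cohesive majorities}

We first state the two axioms and check that Approval-IRV satisfies them,
condensing the arguments of \citet[Theorems~3.2 and~3.5]{DP}. The uniqueness proof
follows in Section~\ref{sec:char}.

\subsection{Independence of clones}

A non-empty set $X\subseteq A$ is a \emph{clone set} of $P$ if each voter places
each candidate outside $X$ above all of $X$, below all of $X$, or level with all
of $X$. Let $P/X$ be the profile obtained by deleting all members of $X$ but one,
and call the remaining member $x^*$. Up to its name, it does not matter which
member is kept, and elimination scoring rules ignore names. For $W\subseteq A$,
let $W/X$ be the set obtained from $W$ by replacing each member of $X$ by $x^*$.

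\begin{definition}
A rule $f$ is \emph{independent of clones} if $f(P)/X=f(P/X)$ for every profile
$P$ and every clone set $X$ of $P$.
\end{definition}

In words, the same candidates outside $X$ win in both profiles, and $x^*$ wins in
$P/X$ exactly when some member of $X$ wins in $P$.

\begin{theorem}\label{thm:clones}
Independence of clones holds for Approval-IRV.
\end{theorem}

\begin{proof}
Let $f$ be Approval-IRV. We use induction on $|A|$. The claim is trivial if
$|X|=1$ or $X=A$, so assume neither holds. A voter ranks $c\notin X$ top in $P$
exactly when she does so in $P/X$. If she ranks a member of $X$ top in $P$, then
she ranks $x^*$ top in $P/X$. So in passing to $P/X$, candidates outside $X$ keep
their scores, and $x^*$ scores at least as much as each member of $X$ did. Hence
$L(P)\setminus X\subseteq L(P/X)$, and $L(P)=L(P/X)$ if $L(P)\cap X=\emptyset$.

By \eqref{eq:rule}, $f(P)/X$ is the union of the sets $f(P-\ell)/X$ over
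$\ell\in L(P)$. The induction hypothesis, applied to the clone set
$X\setminus\{\ell\}$ of $P-\ell$, gives
\[
f(P-\ell)/X=
\begin{cases}
f(P/X) & \text{if }\ell\in X,\\
f((P/X)-\ell) & \text{if }\ell\notin X.
\end{cases}
\]
All these sets lie in $f(P/X)$, because $L(P)\setminus X\subseteq L(P/X)$. If
$L(P)$ meets $X$, one of them equals $f(P/X)$. Otherwise $L(P)=L(P/X)$, and their
union is $f(P/X)$ by \eqref{eq:rule}.
\end{proof}

\subsection{Respecting cohesive majorities}

\begin{definition}
A \emph{cohesive majority} is a set of more than half of the voters who all rank
some common candidate top. A rule \emph{respects cohesive majorities} if, for
every profile and every cohesive majority in it, each winner is ranked top by at
least one member of that majority.
\end{definition}

\begin{theorem}\label{thm:majority}
Respect for cohesive majorities holds for Approval-IRV.
\end{theorem}

\begin{proof}
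Suppose that all members of a majority rank $a$ top and none of them ranks $d$
top. As long as both candidates remain, $a$ gets a point from each of these
voters and $d$ from none, so $S(a)>S(d)$. Thus $a$ cannot be eliminated while $d$
remains, and $d$ cannot win.
\end{proof}

\subsection{Characterization}\label{sec:char}

\begin{theorem}[\citealp{DP}]\label{thm:main}
Suppose that $|C|\ge4$. An elimination scoring rule is independent of clones and
respects cohesive majorities if and only if it is Approval-IRV.
\end{theorem}

For the rest of this section, let $f$ be the elimination scoring rule of a scoring
system $s$, and assume that $f$ respects cohesive majorities. We use this axiom in
two ways.

\begin{lemma}\label{lem:basic}
Let $P$ be a profile and let $a,d$ be distinct candidates.
\begin{enumerate}
\item[(a)] If $d$ is the only top candidate on more than half of the non-blank
ballots, then $f(P)=\{d\}$.
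\item[(b)] If more than half of the voters rank $a$ but not $d$ top, and
$d\in f(P-a)$, then $a\notin L(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Blank ballots give no points in any round, so removing them does not change
the winners. Remove them and apply the axiom.
(b) The axiom gives $d\notin f(P)$, whereas $a\in L(P)$ would give
$d\in f(P-a)\subseteq f(P)$.
\end{proof}

From now on, $m$ is an integer with $3\le m\le|C|$. We write a set of $m$
candidates as $\{a,d\}\cup X$ with $|X|=m-2$, and we name the entries of two score
vectors:
\[
\begin{array}{lll}
\text{ballot} & \text{order type} & \text{score vector}\\
\hline
a\succ d\succ X & (1,1,m-2) & (t_m,r_m,0)\\
\{a\}\cup X\succ d\qquad & (m-1,1)\qquad\quad & (u_m,0)
\end{array}
\]
If $a\succ d\succ X$ is the only ballot cast, then $a$ is the only winner by
Lemma~\ref{lem:basic}(a), so its score is not lowest. Hence $t_m>0$. The single
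ballot $a\succ d$ shows in the same way that $s(1,1)_1>0$.

The next lemma compares two arbitrary order types. We add their ballots to a large
profile in which exactly half of the voters rank $a$ top, the members of $X$ are
well ahead of $a$, and deleting $a$ makes $d$ win. Once $a$ has a majority, it must
not be eliminated, and the only candidate who can score less is $d$.

\begin{lemma}\label{lem:all-types}
If $u_m\ge t_m$, then $s(\tau)=(t_m,0,\dots,0)$ for every order type $\tau$ on $m$
candidates with $|\tau|\ge2$.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\tau$ be order types on $m$ candidates, both of length at least
$2$, and let $2\le j\le|\sigma|$. Fix an integer $k\ge1$. For an integer $q>2k+1$,
let $P$ be the following profile, where each ballot is preceded by its
multiplicity:
\begin{align*}
2q &: a\succ d\succ X\\
q &: \{a\}\cup X\succ d\\
3q &: \{d\}\cup X\succ a\\
k+1 &: \text{a ballot of type $\sigma$ with $a$ in the first class and $d$ in the $j$th}\\
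k &: \text{a ballot of type $\tau$ with $d$ in the first class and $a$ in the last.}
\end{align*}
Of the $6q+2k+1$ voters, $3q+k+1$ rank $a$ but not $d$ top. In $P-a$, the third
group is blank. The first group has $d$ as its only top candidate and outnumbers
the remaining $q+2k+1$ voters. So $f(P-a)=\{d\}$ by Lemma~\ref{lem:basic}(a), and
$a\notin L(P)$ by Lemma~\ref{lem:basic}(b).

Since $t_m\le u_m$, the scores in $P$ satisfy
\begin{align*}
S(a)&\le 3qu_m+(k+1)\,s(\sigma)_1,\\
S(d)&\ge 3qu_m+(k+1)\,s(\sigma)_j+k\,s(\tau)_1,\\
S(x)&\ge 4qu_m\qquad\text{for all }x\in X.
\end{align*}
As $u_m\ge t_m>0$, we can take $q$ so large that $S(x)\ge S(a)$ for all $x\in X$.
Then $a\notin L(P)$ forces $S(a)>S(d)$, and therefore
$(k+1)\bigl(s(\sigma)_1-s(\sigma)_j\bigr)>k\,s(\tau)_1$. This holds for every $k$,
so
\begin{equation}\label{eq:key}
s(\sigma)_1-s(\sigma)_j\ge s(\tau)_1.
\end{equation}
Taking $\tau=\sigma$ gives $s(\sigma)_j=0$ for all $j\ge2$. Now \eqref{eq:key} says
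that $s(\sigma)_1\ge s(\tau)_1$ for all $\sigma$ and $\tau$. So all first entries
are equal, and one of them is $t_m$.
\end{proof}

It remains to rule out $u_m<t_m$. The next three profiles exploit this inequality
in the same way. Pair a ballot $\{a\}\cup X\succ d$ with a ballot of type
$(1,1,m-2)$ that has $d$ first. Adding such pairs preserves a majority for $a$. But
if the second ballot gives $a$ no points, each pair lets $d$ gain $t_m-u_m$ on $a$.

\begin{lemma}\label{lem:second}
We have $r_m=0$.
\end{lemma}

\begin{proof}
Suppose that $r_m>0$. Then $u_m<t_m$ by Lemma~\ref{lem:all-types}. Let $P$ be the
profile
\begin{align*}
1 &: a\succ d\succ X\\
(m-2)q &: \{a\}\cup X\succ d\\
q &: d\succ x\succ\{a\}\cup(X\setminus\{x\})\qquad\text{for each }x\in X.
\end{align*}
The first two rows form a majority that ranks $a$ but not $d$ top. In $P-a$, the
first and third rows form a majority whose only top candidate is $d$. So
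$a\notin L(P)$ by Lemma~\ref{lem:basic}. However, for all $x\in X$,
\[
S(a)=(m-2)qu_m+t_m,\qquad S(x)=(m-2)qu_m+qr_m,\qquad S(d)\ge(m-2)qt_m.
\]
Thus $a\in L(P)$ for large $q$, a contradiction.
\end{proof}

The following lemma is our only use of independence of clones.

\begin{lemma}\label{lem:transfer}
If $f$ is independent of clones, then $u_m\ge t_m$ if and only if $u_3\ge t_3$.
\end{lemma}

\begin{proof}
For $q\ge1$, let $Q_{m,q}$ be the profile
\begin{align*}
q+1 &: \{a\}\cup X\succ d\\
q &: d\succ a\succ X.
\end{align*}
Here $d$ has score $qt_m$, and since $r_m=0$, every other candidate has score
$(q+1)u_m$.

If $u_m\ge t_m$, then $d$ alone has the lowest score. Deleting $d$ makes the first
group blank, so $f(Q_{m,q})=\{a\}$ by Lemma~\ref{lem:basic}(a). If $u_m<t_m$, then
$a\in L(Q_{m,q})$ for large $q$, and eliminating $a$ produces a winner other than
$a$. Hence
\[
u_m\ge t_m\quad\Longleftrightarrow\quad f(Q_{m,q})=\{a\}\ \text{ for all }q\ge1.
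\]
The set $X$ is a clone set of $Q_{m,q}$, and $Q_{m,q}/X=Q_{3,q}$. By independence of
clones, the right-hand side holds for $m$ if and only if it holds for $3$.
\end{proof}

Finally, we use the fourth candidate.

\begin{lemma}\label{lem:four}
If $|C|\ge4$, then $u_3\ge t_3$ or $u_4\ge t_4$.
\end{lemma}

\begin{proof}
Suppose that $u_3<t_3$ and $u_4<t_4$. Let $P$ be the profile
\begin{align*}
q+1 &: \{a,b,c\}\succ d & q &: d\succ b\succ\{a,c\}\\
1 &: \{a,b\}\succ d\succ c & 1 &: \{b,d\}\succ c\succ a\\
1 &: \{a,c\}\succ d\succ b & 1 &: \{c,d\}\succ b\succ a.
\end{align*}
The left column is a majority that ranks $a$ but not $d$ top. Each of $a,b,c$ is
top on two of the four ballots of type $(2,1,1)$, and $a$ is last whenever it is
not top. So
\[
S(b),\,S(c)\ \ge\ S(a)=(q+1)u_4+2\,s(2,1,1)_1,\qquad S(d)\ge qt_4,
\]
and $a\in L(P)$ for large $q$. The profile $P-a$ is
\begin{align*}
q+1 &: \{b,c\}\succ d & q &: d\succ b\succ c\\
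1 &: b\succ d\succ c & 1 &: \{b,d\}\succ c\\
1 &: c\succ d\succ b & 1 &: \{c,d\}\succ b.
\end{align*}
Here $S(c)=(q+2)u_3+t_3$ and $S(d)\ge qt_3$. So for large $q$, the next candidate
to be eliminated is $b$ or $c$. Whichever of the two remains, $q+2$ voters strictly
prefer it to $d$, and $q+2$ voters strictly prefer $d$ to it. The last round is
therefore tied, and $d\in f(P-a)$. This contradicts Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Approval-IRV satisfies both axioms by Theorems~\ref{thm:clones}
and~\ref{thm:majority}. Conversely, let $f$ satisfy both. Lemmas~\ref{lem:transfer}
and~\ref{lem:four} give $u_m\ge t_m$ for all $m$ with $3\le m\le|C|$. By
Lemma~\ref{lem:all-types}, the scores in any round with $m\ge3$ candidates are those
of Approval-IRV multiplied by $t_m>0$. The same holds for two candidates, with the
factor $s(1,1)_1>0$. So the two rules have the same set $L(P)$ in every profile, and
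they coincide by \eqref{eq:rule}.
\end{proof}

\begin{remark}\label{rem:credit}
Our profiles have the following antecedents in \citet[Appendix~A.2]{DP}. For $m=3$,
the first three ballots in Lemma~\ref{lem:all-types} occur in their Step~1.2, and
the profile in Lemma~\ref{lem:second} occurs in their lemma on linear orders. Their
Step~1.3 relates the types $(2,1)$ and $(3,1)$ by cloning, as
Lemma~\ref{lem:transfer} does for all types $(m-1,1)$. Five of the six kinds of
ballot in Lemma~\ref{lem:four} come from their Step~1.4, where fixed multiplicities
are used to obtain the bound $u_3\ge\frac59t_3$. What is new is
inequality~\eqref{eq:key} for arbitrary pairs of order types, and the resulting
reduction of the theorem to a comparison of $u_m$ with $t_m$.
\end{remark}

\section{Conclusion and Future Work}

The proof shows how the two axioms divide the work. Respect for cohesive majorities
leaves two possibilities for each $m\ge3$: either the rule uses approval scores up
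to a positive factor, or $u_m<t_m$. It also prevents the second possibility from
occurring for both $m=3$ and $m=4$. Independence of clones only has to make the
choice the same for all $m$. For this it is enough to impose the axiom on clone sets
whose members are tied on every ballot, since Lemma~\ref{lem:transfer} uses no
others.

That lemma relies on two features of the model of \citet{DP}. Any candidate tied for
the lowest score may be eliminated, and clones may share an indifference class with
a non-clone, which the definition of \citet{Tideman} does not permit. It would be
interesting to know which rules satisfy the two axioms when either convention is
changed.

\end{document}
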